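\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\cost{\textsf{cost}}
\def\PP{\mathcal{P}}

\begin{document}
\title{EF1 in All but a Bounded Number of Rounds for Active Agents with Bounded Integer Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{EF1 in All but a Bounded Number of Rounds}
\institute{}
\maketitle

\begin{abstract}
When indivisible goods arrive in a fixed order and are allocated irrevocably, there may be no allocation that is envy-free up to one good (EF1) after every round. We ask how long EF1 has to fail. Suppose that $n$ agents have additive valuations with values in $\{0,\dots,V\}$, and that each agent is \emph{active}: she values at least one of any $\ell$ consecutive goods. We prove that, for every arrival order, the allocation can be kept exactly EF1 in all but $\mathrm{poly}(n,\ell,V)$ rounds, even if the sequence is infinite. The algorithm is deterministic and looks only $\mathrm{poly}(n,\ell,V)$ goods ahead. It never delays, discards or reassigns a good. On $m$ goods, its cumulative maximum envy is at most $mV+\mathrm{poly}(n,\ell,V)$. The leading term is worst-case optimal up to a factor of $n/(n-1)$, even among algorithms that may choose the arrival order. We also show that the dependence on $\ell$ and $V$ cannot be removed, and that deterministic algorithms without lookahead can be forced to violate EF1 in about half of all rounds.
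\end{abstract}

\section{Introduction}
Envy-freeness up to one good (EF1) is the standard fairness guarantee for indivisible goods, and it can always be met when the goods are divided all at once~\cite{lipton}. \emph{Temporal fair division} asks for more. Goods arrive in a known order, each is allocated on arrival, and fairness is assessed after every round~\cite{cookson,elkind,he}. The ideal outcome is \emph{temporal EF1}, meaning that every prefix of the allocation is EF1. He et al.~\cite{he} showed that this is unattainable already for three agents. Later work has therefore weakened the fairness notion, restricted the valuations, or allowed goods to be reordered.

Goldberg, Robinson and Teh~\cite{grt} observed that the \emph{duration} of unfairness matters as well as its size. They introduced \emph{cumulative maximum envy}, the sum over all rounds of the largest pairwise envy, and proved that it is hard to approximate. Their reductions make envy last by appending a long run of worthless goods.

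This suggests a question that the impossibility of temporal EF1 leaves open. If goods of value keep arriving, how long must EF1 fail? One might expect a constant fraction of the rounds, since an adversary can repeat a hard pattern indefinitely. Moreover, a single wrong decision can make half of all later rounds unfair, whatever is done afterwards (Example~\ref{ex}). We show that, for bounded integer values, the number of unfair rounds need not grow with the horizon at all.

\subsection{Our Contributions}
We consider any number $n$ of additive agents whose values are integers between $0$ and $V$. We assume that every agent values at least one of any $\ell$ consecutive goods. For positive valuations this holds with $\ell=1$. The valuations and the order are otherwise arbitrary.

In Section~\ref{sec:lower}, we show what the model rules out. Even with complete information, $\Omega(\ell V)$ rounds may have to violate EF1. A deterministic algorithm can be forced to violate EF1 in a constant fraction of the rounds if it has no lookahead. The same is true for real values in $[1,3]$, even if it sees about a third of the sequence in advance.

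Section~\ref{sec:main} contains our main result, Theorem~\ref{thm:main}. Under the assumptions above, a deterministic algorithm with lookahead $\mathrm{poly}(n,\ell,V)$ keeps the allocation exactly EF1 in all but $\mathrm{poly}(n,\ell,V)$ rounds. Outside those rounds, one agent envies another only if their valuations have been proportional on all but a bounded number of the goods so far. The polynomial has large degree, and we have not tried to optimize it.

In Section~\ref{sec:cost}, we deduce that these instances admit cumulative maximum envy at most $mV+\mathrm{poly}(n,\ell,V)$ on $m$ goods. Identical goods already force $(1-1/n)mV$~\cite{grt}. In the worst case over long horizons, differing valuations and an adversarial order together therefore cost at most a factor of $n/(n-1)$.

\subsection{Related Work}
\textbf{Offline Fair Division.}
Lipton et al.~\cite{lipton} maintain EF1 by giving each good to an unenvied agent and exchanging bundles along envy cycles. Such exchanges are unavailable in our model. We use two other offline tools. One is the linear Fisher market~\cite{dpsv,eg}, whose prices were used to certify EF1 by Barman et al.~\cite{bkv}. The other is the construction of envy-eliminating payments from maximum-weight paths, due to Halpern and Shah~\cite{hs}.

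\medskip\noindent
\textbf{Online Fair Division.}
For real values, the optimal envy of an online algorithm grows with the horizon~\cite{benade,hpvx}. The work closest to ours in technique is that of Zeng and Psomas~\cite{zp}, who study goods drawn independently from a fixed distribution with finite support. They divide the agents into groups with proportional valuations, use a greedy rule inside each group, and obtain envy-freeness between groups with high probability. We borrow this two-level structure. For adversarial arrivals, there is no distribution to plan for and no law of large numbers, and the groups must change over time. Amanatidis et al.~\cite{twovalue} use lookahead $n-1$ to obtain EF1 in every $n$-th round when each agent has two values. With $k$ values per agent, a buffer that \emph{reorders} up to $(n-1)k$ goods yields temporal EF1~\cite{buffers}. Lookahead alone does not, even if it reveals all but three of the goods~\cite[Theorem~3.3]{buffers}.

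\medskip\noindent
\textbf{Temporal Fair Division.}
Temporal EF1 is achievable for two agents~\cite{he} and for several structured classes of valuations~\cite{clt,elkind}. With $k$ types of goods, every prefix can be made envy-free up to $\lceil k/2\rceil$ goods~\cite{clt}; our instances may have $(V+1)^n$ types. For general valuations, Chen~\cite{chen} obtains a $1/(n-1)$-approximation to EF1 at every prefix. Balanced partitions of vector sequences~\cite{bd} give envy $O(nV)$ at every prefix, and hence cumulative envy $O(nmV)$. The approximation algorithms of Goldberg et al.~\cite{grt} require identical valuations, and their exact dynamic program is exponential in $n$. We know of no earlier result that gives exact EF1 in almost all rounds of an adversarial order for the class of valuations studied here.

\section{Preliminaries}
There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents with nonnegative additive valuations $v_1,\dots,v_n$. Goods arrive in a fixed order $\pi=(g_1,g_2,\dots)$, which may be finite or infinite. In round $t$, good $g_t$ is given irrevocably to one agent. We write $S$ for the sequence of recipients and $A_i^t$ for the bundle of agent $i$ after round $t$. Following~\cite{grt}, the maximum envy in round $t$ and the \emph{cumulative maximum envy} on $m$ goods are
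\[
c_t:=\max_{i,j\in N}\bigl(v_i(A_j^t)-v_i(A_i^t)\bigr),\qquad \cost(S,\pi):=\sum_{t=1}^m c_t .
\]
Round $t$ is \emph{EF1} if, whenever $v_i(A_i^t)<v_i(A_j^t)$, some $g\in A_j^t$ satisfies $v_i(A_i^t)\ge v_i(A_j^t\setminus\{g\})$. An algorithm has \emph{lookahead} $K$ if it allocates $g_t$ knowing only $g_1,\dots,g_{t+K}$, or the whole sequence if it ends earlier.

\begin{definition}
For positive integers $\ell$ and $V$, an \emph{$(\ell,V)$-sequence} is a sequence of goods in which all values lie in $\{0,\dots,V\}$ and every agent has positive value for at least one of any $\ell$ consecutive goods.
\end{definition}

A steady supply of goods does not make every mistake repairable.

\begin{example}\label{ex}
Let $n=2$, and describe each good by its pair of values. The first two goods are $(2,2)$ and $(3,1)$, and all later goods are $(6,2)$. Giving them to agents $2,1,2,1,\dots$ makes every round EF1.

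Suppose instead that agent 1 receives $g_1$. For $t\ge2$, put $z:=v_2(A_2^t)-v_2(A_1^t\setminus\{g_1\})$. This number is odd and changes in every round. If $z\ge3$, agent 1 has envy $3z-2>6$. If $z\le-1$, agent 2 has envy $2-z>2$. Thus EF1 requires $z=1$, and no two consecutive rounds after the first are both EF1.
\end{example}

We need two standard tools. A \emph{fractional allocation} $x$ gives each agent $j$ a share $x_{jg}\ge0$ of each good $g$, with $\sum_jx_{jg}=1$. We write $v_i(x_j):=\sum_gv_i(g)x_{jg}$. The first tool is greedy balancing in the Euclidean norm.

\begin{lemma}\label{lem:round}
Let at most $s$ goods with values in $[0,V]$ be presented one at a time, together with their shares in a fractional allocation $x$. Each good can be given, when presented, to an agent with a positive share of it, so that the resulting bundles satisfy $|v_i(Y_j)-v_i(x_j)|\le V\sqrt{ns}$ for all $i,j$ on every prefix.
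\end{lemma}
\begin{proof}
Let $E$ be the current matrix of errors $v_i(Y_j)-v_i(x_j)$. If $g$ is given to agent $j$ with probability $x_{jg}$, the change in $E$ has mean zero and expected squared Frobenius norm at most $\sum_iv_i(g)^2\le nV^2$. Hence some $j$ with $x_{jg}>0$ increases $\|E\|_F^2$ by at most $nV^2$. \qed
\end{proof}

The second tool is the linear Fisher market. Let $W$ be a set of goods with $v_i(W)>0$ for all $i$, and let $b_i>0$ be budgets. An \emph{equilibrium} consists of prices $p(g)\ge0$, a fractional allocation $x$ of $W$, and \emph{rates} $\lambda_i>0$ such that
\[
p(x_i)=b_i,\qquad v_i(g)\le\lambda_ip(g),\quad\text{with equality if }x_{ig}>0 .
\]
Good $g$ is \emph{tight} for $i$ if $v_i(g)=\lambda_ip(g)$. Note that $v_i(x_i)=\lambda_ib_i$ and $\lambda_i=\max\{v_i(g)/p(g):p(g)>0\}$. For rational data, a rational equilibrium exists and can be computed in polynomial time~\cite{dpsv,eg}. Goods that nobody values have price zero.

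\begin{lemma}\label{lem:stable}
Let $(p,x,\lambda)$ and $(p',x',\lambda')$ be equilibria on $W$ for budgets $b$ and $b'$. If $b_i'\le\alpha b_i$ for all $i$, then $\lambda_i\le\alpha\lambda_i'$ for all $i$.
\end{lemma}
\begin{proof}
Let $\mu:=\max_i\lambda_i/\lambda_i'$, and let $I$ be the set of agents attaining this maximum. Let $H$ be the set of goods with $p(g)>0$ of which $x$ gives a positive share to some agent in $I$. Every $g\in H$ has $p'(g)\ge\mu p(g)$. For $j\notin I$, it follows that $v_j(g)\le\lambda_jp(g)<\lambda_j'p'(g)$. Thus $x'$ gives all of $H$ to $I$, and
\[
\alpha\sum_{i\in I}b_i\ge\sum_{i\in I}b_i'\ge p'(H)\ge\mu\,p(H)\ge\mu\sum_{i\in I}b_i .
\]
Hence $\mu\le\alpha$. \qed
\end{proof}

\section{Impossibility Results}\label{sec:lower}
We first explain why the main theorem needs its assumptions. Omitted proofs are in Appendix~\ref{app}. To begin with, the number of unfair rounds must depend on both $\ell$ and $V$.

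\begin{proposition}\label{prop:lV}
For $n=3$, every $\ell$ and every sufficiently large $V$, there is an $(\ell,V)$-sequence on which every allocation violates EF1 in $\Omega(\ell V)$ rounds.
\end{proposition}

Next, some knowledge of the future is necessary.

\begin{proposition}\label{prop:online}
For $n=2$ and every $m$, every deterministic algorithm with lookahead $0$ violates EF1 in at least $\lfloor(m-1)/2\rfloor$ rounds on some $(1,6)$-sequence of length $m$.
\end{proposition}
\begin{proof}
Present the good $(2,2)$, call its recipient agent 1, and continue as in Example~\ref{ex}. \qed
\end{proof}

Finally, with limited lookahead it is not enough to bound the ratio between values. Their precision must be bounded too.

\begin{proposition}\label{prop:real}
Let $n=2$, let $k\ge32$ be a multiple of $16$, and let $m=3k+1$. Every deterministic algorithm with lookahead $k$ violates EF1 in at least $k/16$ rounds on some sequence of $m$ goods with values in $[1,3]$.
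\end{proposition}

\section{EF1 in All but a Bounded Number of Rounds}\label{sec:main}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $K:=(4n\ell V)^{124}$. There is a deterministic algorithm with lookahead $K$ that, given $n$, $\ell$ and $V$, has the following guarantee on every finite or infinite $(\ell,V)$-sequence. Every round has $c_t\le K$, and all but at most $K$ rounds $t$ satisfy both of the following:
\begin{enumerate}
\item[(i)] round $t$ is EF1;
\item[(ii)] if $i$ envies $j$ after round $t$, then there is $\alpha>0$ such that $v_i(g)=\alpha v_j(g)$ for all but at most $K$ of the first $t$ goods.
\end{enumerate}
On $m$ goods, the running time is polynomial in $m$, $n$, $\ell$ and $V$.
\end{theorem}

The algorithm maintains a partition of the agents into \emph{blocks}, whose members agree on almost all goods after rescaling. Inside a block, a greedy rule gives EF1. Each disagreement inside a block is used for a trade that makes two of its members strictly prefer their own shares to each other's. After boundedly many trades, the block splits into parts that are far from envying one another (Section~\ref{sec:sep}).

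The difficulty is to preserve this margin forever. The greedy rule leaves us no control over which member of a block receives a good, so one member might collect precisely the goods that an outsider likes. In Section~\ref{sec:market}, we distribute goods among blocks so that envy stays bounded under \emph{every} balanced division inside the blocks. Section~\ref{sec:combine} combines the two constructions.

Throughout, we use the constants
\[
\kappa:=4n\ell V\ge8,\qquad L:=\kappa^{58},\qquad M:=\kappa^4L,\qquad R:=\kappa^7L .
\]
Up to powers of $\kappa$, rounding errors will be of order $\sqrt L$ and margins of order $L$. We cut the sequence into \emph{batches} of $\ell$ consecutive goods, so every agent values every batch between $1$ and $\ell V$. Fewer than $\ell$ goods may remain at the end of a finite sequence, and these go to agent 1. If there are fewer than $R$ batches, the algorithm sees this at the start and any allocation satisfies the theorem. We therefore assume that there are at least $R$ batches, and call the first $R$ of them the \emph{opening}.

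\subsection{Separating Agents Who Disagree}\label{sec:sep}
A \emph{purse} is a union of $nV$ batches. A \emph{trade} uses a purse to compensate the agents who receive no share of a given good.

\begin{lemma}\label{lem:trade}
Let $H$ be a purse, let $g\notin H$, and put $\varphi_i:=v_i(g)/v_i(H)$. Let $\varphi$ be one of these ratios, and let $T:=\{i:\varphi_i\ge\varphi\}$. There is an envy-free fractional allocation $x$ of $H\cup\{g\}$ in which only members of $T$ have a share of $g$, and
\[
v_i(x_i)-v_i(x_j)\ge\kappa^{-3}\quad\text{whenever exactly one of $i,j$ belongs to $T$.}
\]
\end{lemma}
We say that the trade has \emph{threshold} $\varphi$ and \emph{splits} these pairs.
\begin{proof}
If $T=N$, divide everything equally. Otherwise, put $U:=n\ell V^2$. Each $v_i(H)$ is an integer in $[nV,U]$, so the ratios lie in $[0,1/n]$ and distinct ratios differ by at least $U^{-2}$. Hence $\sigma:=\varphi-U^{-2}/2$ lies in $(0,1/n)$ and is at distance at least $U^{-2}/2$ from every ratio.

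Give each member of $T$ a $1/|T|$ share of $g$ and a share $f$ of every good in $H$. Give every other agent a share $f+\sigma/|T|$ of every good in $H$. The value of $f$ for which the shares sum to one is nonnegative, because $n\sigma<1$. For agent $i$, the value of the first kind of bundle minus that of the second is $v_i(H)(\varphi_i-\sigma)/|T|$. This is positive exactly when $i\in T$, and its absolute value is at least $V/(2U^2)\ge\kappa^{-3}$. \qed
\end{proof}

We now set aside a bounded number of batches for trades.

\begin{lemma}\label{lem:sep}
One can declare fewer than $R$ batches \emph{reserved} and all others \emph{ordinary}, allocate the reserved goods, choose numbers $r_i\in[1,\kappa^2]$, and assign a partition $\PP_C$ of $N$ to each ordinary batch $C$, so that the following hold for $u_i:=v_i/r_i$.
\begin{enumerate}
\item[(a)] Later partitions refine earlier ones, and adjacent ordinary batches have the same partition. If $g\in C$ and $i,j$ share a block of $\PP_C$, then $u_i(g)=u_j(g)$.
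\item[(b)] Let $C$ be an ordinary batch after the opening, and let $Y$ be the allocation of the reserved goods that precede $C$. Then $v_i(Y_j)-v_i(Y_i)\le\kappa^8\sqrt L$ for all $i,j$. If $i$ and $j$ are in different blocks of $\PP_C$, this difference is at most $\kappa^8\sqrt L-\kappa L$.
\item[(c)] For $C$ and $Y$ as in (b), no directed cycle inside a block of $\PP_C$ has positive total weight under $w_{ij}:=u_i(Y_j)-u_i(Y_i)$.
\item[(d)] All decisions about a batch depend only on the sequence up to $R$ batches after it.
\end{enumerate}
\end{lemma}
\begin{proof}
The construction has two stages. Each will take at most $\binom n2M$ steps, and each step will reserve at most $1+n\ell V$ batches. Together with one further purse, at most $n^2M\kappa\le R/16$ batches are ever reserved. In particular, there are always enough unreserved batches to form the purses below. We round the fractional allocations of each stage by a separate application of Lemma~\ref{lem:round}, in the order in which they are created. The rounding error in each stage is at most $V\sqrt{n\ell R}\le D:=\kappa^5\sqrt L$.

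\paragraph{Stage 1: the opening.}
Call a pair of agents \emph{close} if fewer than $M$ trades have split it. Choose a purse $H$ of unreserved opening batches. Suppose that some other unreserved opening batch contains a good $g$ with $v_i(g)/v_i(H)>v_j(g)/v_j(H)$ for a close pair $i,j$. Then trade $g$ with threshold $v_i(g)/v_i(H)$, divide the rest of its batch equally, reserve that batch and $H$, and repeat. Each step splits a close pair, so there are at most $\binom n2M$ steps.

When no such $g$ exists, reserve $H$, divide it equally, and set $r_i:=v_i(H)$. Let $\PP_0$ consist of the connected components of the graph of close pairs. For every unreserved opening good $g$, the value $u_i(g)$ is constant on each block of $\PP_0$.

After rounding, the bundles of this stage satisfy $v_i(Y_j)-v_i(Y_i)\le2D$. Across blocks, the bound is $2D-\kappa^{-3}M=2D-\kappa L$. Now permute these bundles inside each block of $\PP_0$ so as to maximize $\sum_iu_i(Y_i)$. This is done before the first good is handed out. Each $u_i(Y_i)$ rises by at most $2D$, and their sum does not fall. Hence each $u_i(Y_i)$ falls by at most $2nD$, and each $v_i(Y_i)$ by at most $2n\kappa^2D$. Since bundles stay in their blocks, both bounds remain valid after adding $2n\kappa^2D$.

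\paragraph{Stage 2: later batches.}
Now call a pair \emph{close} if it lies in one block of $\PP_0$ and has been split by fewer than $M$ trades of Stage 2. The current partition $\PP$ consists of the connected components of this graph. It starts as $\PP_0$ and only becomes finer. A good $g$ is \emph{agreed} if $u_i(g)$ is constant on every block of $\PP$. An agreed good remains agreed.

Examine the batches after the opening in order. If all goods of the current batch $C$ are agreed, do nothing. Otherwise, reserve $C$ and perform the following step, updating $\PP$ only at its end. For each $g\in C$, reserve the last $nV$ unreserved batches before $C$ as a purse $H$. All goods in $H$ are agreed. Thus $u_i(H)$ is constant on each block, and $\varphi_i=u_i(g)/u_i(H)$ orders the members of a block as $u_i(g)$ does. If $g$ is agreed, trade it with $T=N$. If not, use the threshold
\[
\varphi:=\max\{\varphi_i:\text{the ratios are not all equal on the block of }i\}.
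\]

This choice has two consequences. First, every member of $T$ maximizes $u_i(g)$ in her block. Hence, after rounding, every good reserved in Stage 2 belongs to an agent who maximizes its $u$-value in her block, both now and under all later partitions. Second, if $g$ is not agreed, some block meets both $T$ and its complement. That block is connected, so the trade splits a close pair. Consequently, there are at most $\binom n2M$ steps.

\paragraph{Verification.}
The ordinary batches are those that are never reserved. Let $\PP_C:=\PP_0$ if $C$ is in the opening, and otherwise let $\PP_C$ be the partition at the time $C$ is examined. Then (a) holds.

Let $C$ be an ordinary batch after the opening. A later step cannot reserve a batch before $C$ without also reserving $C$. So the reserved goods preceding $C$ are exactly those of Stage 1 and of the steps completed before $C$ was examined. These steps contribute at most $2D$ to $v_i(Y_j)-v_i(Y_i)$. They contribute at most $2D-\kappa L$ if $i,j$ share a block of $\PP_0$ but not of $\PP_C$. Since $4D+2n\kappa^2D\le\kappa^8\sqrt L$, we obtain (b).

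For (c), fix a cycle inside a block. The goods of Stage 1 contribute a nonpositive amount to its weight, by the choice of the permutation. So does each good of Stage 2, because its owner has the largest $u$-value for it in her block.

Finally, when a step at $C$ reserves an earlier batch, all batches between the two are reserved. Hence $C$ comes at most $R$ batches later, which gives (d). \qed
\end{proof}

\subsection{Keeping Envy Bounded with Markets}\label{sec:market}
In this subsection, fix any finite or infinite sequence of batches. Cut it into \emph{windows} $W_1,W_2,\dots$ of $L$ batches each, possibly followed by a remainder of fewer than $L$ batches. We choose a \emph{nominee} for each good by running one market per window.

Equal budgets would not suffice for our argument. An imbalance carried from one window into the next can change in value from an outsider's point of view, and these changes could accumulate. We offset them by lending money across window boundaries. An agent who borrows $\varepsilon y$ in one window repays $\varepsilon y^2/2$ in the next. If money is worth $\theta$ times as much to her in the first window, her best loan has $y=\theta$. As with the quadratic scoring rule~\cite{brier}, agents with different $\theta$ strictly prefer their own loans.

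Every agent values a window between $L$ and $\ell VL$. For budgets in $[1/2,2]$, the relations $v_i(W)\le\lambda_ip(W)$ and $\lambda_ib_i=v_i(x_i)$ therefore give
\begin{equation}\label{eq:range}
\frac L{2n}\le\lambda_i\le2\ell VL .
\end{equation}
In particular, the ratio of any two such rates lies in $[1/\kappa,\kappa]$. Put $h:=\kappa^{-4}$ and $\varepsilon:=\kappa^{-9}$.

\paragraph{Loans.}
Let $\lambda_i^0(k)$ be the rates in $W_k$ when all budgets are $1$. If $W_{k+1}$ exists, put $\theta_i^0(k):=\lambda_i^0(k)/\lambda_i^0(k+1)$. Sort these $n$ numbers, and cut the list wherever two consecutive numbers differ by at least $h/n$. Let $y_i(k)$ be the smallest number in the piece containing $\theta_i^0(k)$. Put $y_i(k):=0$ if $k=0$ or $W_k$ is the last window. Define
\[
b_i(k):=1+\varepsilon y_i(k)-\tfrac{\varepsilon}{2}\,y_i(k-1)^2 .
\]

\paragraph{Nominees.}
Start with $e_i(0):=0$. In window $k$, compute an equilibrium for the budgets
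\[
\tilde b_i(k):=b_i(k)-\frac{\lfloor e_i(k-1)\rfloor}{2\ell VL},
\]
where the second term corrects earlier rounding errors. Let $\lambda_i(k)$ be its rates. From now on, tightness refers to this equilibrium. Round its allocation by Lemma~\ref{lem:round}, and call the recipient of each good its nominee. The good is then tight for its nominee. Define the \emph{target}
\[
\tau_i(k):=\sum_{s\le k}\lambda_i(s)\,b_i(s),
\]
and let $e_i(k)$ be agent $i$'s value for the goods nominated to her in the first $k$ windows, minus $\tau_i(k)$. Goods in the remainder are nominated to agent 1. The nominees in a window depend on no goods beyond the next window.

\begin{lemma}\label{lem:plan}
The construction has the following properties.
\begin{enumerate}
\item[(a)] All $b_i(k)$ and $\tilde b_i(k)$ lie in $[1/2,2]$, and $|e_i(k)|\le\kappa^2\sqrt L$.
\item[(b)] If $W_{k+1}$ exists, then $\theta_i(k):=\lambda_i(k)/\lambda_i(k+1)$ satisfies $|\theta_i(k)-y_i(k)|\le2h$. If moreover $y_i(k)\ne y_j(k)$, then $|\theta_i(k)-\theta_j(k)|\ge h/(2n)$.
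\item[(c)] If $v_i/r_i=v_j/r_j$ on all the given batches, then $i$ and $j$ have the same tight goods, and $\tau_i(k)/r_i=\tau_j(k)/r_j$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $0\le y_i(k)\le\kappa$, we have $|b_i(k)-1|\le\kappa^{-7}$. Suppose inductively that $|e_i(k-1)|\le\kappa^2\sqrt L$ for all $i$. Then $|\tilde b_i(k)-1|\le\beta:=2\kappa^{-7}$. By~\eqref{eq:range}, $a:=\lambda_i(k)/(2\ell VL)$ lies in $[1/\kappa,1]$. Agent $i$ values her equilibrium bundle at $\lambda_i(k)b_i(k)-a\lfloor e_i(k-1)\rfloor$, and rounding changes this by at most $V\sqrt{n\ell L}$. Therefore
\[
|e_i(k)|\le(1-a)|e_i(k-1)|+1+V\sqrt{n\ell L}
\le\Bigl(1-\frac1\kappa\Bigr)\kappa^2\sqrt L+\kappa\sqrt L=\kappa^2\sqrt L .
\]

(b) Lemma~\ref{lem:stable} gives $\lambda_i^0(k)/(1+\beta)\le\lambda_i(k)\le\lambda_i^0(k)/(1-\beta)$. Hence
\[
|\theta_i(k)-\theta_i^0(k)|\le4\beta\kappa\le\kappa^{-5}\le h/(4n).
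\]
By construction, $|\theta_i^0(k)-y_i(k)|\le h$. Also, $|\theta_i^0(k)-\theta_j^0(k)|\ge h/n$ whenever $y_i(k)\ne y_j(k)$. Both claims follow.

(c) In every equilibrium on a window, $\lambda_i/r_i=\lambda_j/r_j$, since a rate is the agent's largest ratio of value to price. So the two agents have the same tight goods and the same $\theta^0(k)$, $y(k)$ and $b(k)$. \qed
\end{proof}

The next lemma is the central step. It bounds envy for every allocation that follows the prices and the targets, whether or not it follows the nominees.

\begin{lemma}\label{lem:robust}
Let $\Delta:=\kappa^{-18}L$, and let $Z$ be an allocation of the given batches in which every good of every window is tight for its owner. Suppose that, at the end of each window $k$, each agent $j$ values her own bundle within $\Delta$ of $\tau_j(k)$. Then every agent receives a good in every window, and $v_i(Z_j)-v_i(Z_i)\le2\ell VL$ for all $i,j$ on every prefix.
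\end{lemma}
\begin{proof}
Let $d_j(k)$ be agent $j$'s value for her bundle after window $k$, minus $\tau_j(k)$, and let $d_j(0):=0$. Then
\begin{equation}\label{eq:own}
v_j(Z_j\cap W_k)=\lambda_j(k)b_j(k)+d_j(k)-d_j(k-1).
\end{equation}
This is at least $L/(4n)-2\Delta>0$, which proves the first claim.

Fix $i\ne j$, and put $q_k:=\lambda_i(k)/\lambda_j(k)$. Let $Q$ be the set of fractions with numerator in $\{0,\dots,V\}$ and denominator in $\{1,\dots,V\}$. Distinct elements of $Q$ differ by at least $V^{-2}$. Define
\[
\rho_k:=\max\{\rho\in Q:\rho\le q_k\},\qquad a_k:=q_k-\rho_k\ge0 .
\]
Every $g\in Z_j\cap W_k$ is tight for $j$, so $v_i(g)\le q_kv_j(g)$. As the values are integers in $[0,V]$, it follows that $v_i(g)\le\rho_kv_j(g)$. By~\eqref{eq:own},
\begin{equation}\label{eq:other}
v_i(Z_j\cap W_k)\le\lambda_i(k)b_j(k)-\frac{L}{4n}a_k+\rho_k\bigl(d_j(k)-d_j(k-1)\bigr).
\end{equation}

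Consider the end of window $s$. Pairing each loan with its repayment gives
\[
\sum_{k\le s}\lambda_i(k)\bigl(b_j(k)-b_i(k)\bigr)
=\varepsilon\lambda_i(s)\bigl(y_j(s)-y_i(s)\bigr)+\sum_{k<s}\varepsilon\lambda_i(k+1)F_k,
\]
where, omitting the argument $k$,
\[
F_k:=\theta_i(y_j-y_i)-\frac{y_j^2-y_i^2}2=\frac{(\theta_i-y_i)^2-(\theta_i-y_j)^2}{2}.
\]
Summation by parts gives
\[
\sum_{k\le s}\rho_k\bigl(d_j(k)-d_j(k-1)\bigr)=\rho_sd_j(s)+\sum_{k<s}(\rho_k-\rho_{k+1})d_j(k).
\]
Now sum~\eqref{eq:other} over $k\le s$, and use $v_i(Z_i)\ge\tau_i(s)-\Delta$ and $0\le\rho_k\le V$. We obtain
\begin{equation}\label{eq:sum}
v_i(Z_j)-v_i(Z_i)\le\kappa^{-7}L+(V+1)\Delta+\sum_{k<s}X_k,
\end{equation}
where
\[
X_k:=\varepsilon\lambda_i(k+1)F_k-\frac L{8n}(a_k+a_{k+1})+V\Delta\cdot\mathbf 1[\rho_k\ne\rho_{k+1}] .
\]

We claim that $X_k\le0$ for every $k<s$. Lemma~\ref{lem:plan}(b) gives $F_k\le2h^2$, so the first term of $X_k$ is at most $4\varepsilon\ell VLh^2\le\kappa^{-16}L$. Since $q_k/q_{k+1}=\theta_i/\theta_j$, we also have
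\begin{equation}\label{eq:q}
|q_k-q_{k+1}|=\frac{q_{k+1}}{\theta_j}\,|\theta_i-\theta_j|,\qquad\kappa^{-2}\le\frac{q_{k+1}}{\theta_j}\le\kappa^2 .
\end{equation}

\paragraph{Case 1: $\rho_k=\rho_{k+1}$.}
If $y_i=y_j$, then $F_k=0$ and $X_k\le0$. Otherwise, Lemma~\ref{lem:plan}(b) and~\eqref{eq:q} give $a_k+a_{k+1}\ge|q_k-q_{k+1}|\ge h/(2n\kappa^2)$. Hence $X_k\le\kappa^{-16}L-\kappa^{-8}L<0$.

\paragraph{Case 2: $\rho_k\ne\rho_{k+1}$ and $a_k+a_{k+1}\ge1/(2V^2)$.}
Since $16nV^2\le\kappa^2$, we get $X_k\le\kappa^{-16}L-\kappa^{-2}L+\kappa^{-17}L<0$.

\paragraph{Case 3: $\rho_k\ne\rho_{k+1}$ and $a_k+a_{k+1}<1/(2V^2)$.}
Here $|q_k-q_{k+1}|\ge1/(2V^2)$, so~\eqref{eq:q} gives $|\theta_i-\theta_j|\ge1/(2V^2\kappa^2)\ge6h$. Then $|\theta_i-y_j|\ge4h$ and $F_k\le-6h^2$. By~\eqref{eq:range} and $nV\le\kappa$,
\[
X_k\le-\frac{3\kappa^{-17}L}{n}+V\kappa^{-18}L<0 .
\]

This proves the claim, so the right-hand side of~\eqref{eq:sum} is at most $L$. Inside a window or the remainder, the difference $v_i(Z_j)-v_i(Z_i)$ grows by at most $\ell VL$. It is therefore at most $2\ell VL$ on every prefix. \qed
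\end{proof}

\subsection{The Algorithm}\label{sec:combine}
Apply Lemma~\ref{lem:sep}. A \emph{phase} consists of all ordinary batches with a given partition. By Lemma~\ref{lem:sep}(a), there are at most $n$ phases, and they follow one another in time. We run the construction of Section~\ref{sec:market} afresh on each phase, skipping the reserved batches.

Inside a block, we account for the reserved goods through \emph{offsets}, which are the path payments of Halpern and Shah~\cite{hs}. They are used only to choose recipients. During the opening, all offsets are zero. During a later ordinary batch, the offset $o_i$ is the maximum weight of a path that starts at $i$ and stays in her block, under the weights of Lemma~\ref{lem:sep}(c). The empty path is allowed. By parts (b) and (c) of that lemma, agents $i,j$ in the same block satisfy
\begin{equation}\label{eq:offset}
0\le o_i\le n\kappa^8\sqrt L,\qquad w_{ij}\le o_i-o_j .
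\end{equation}

\begin{algorithm}[h]
\caption{Allocation of an $(\ell,V)$-sequence}\label{alg}
\begin{algorithmic}[1]
\STATE $z_i\gets0$ for all $i\in N$
\FOR{each good $g$ of each batch $C$, in order of arrival}
\IF{$C$ is reserved}
\STATE Give $g$ to the agent prescribed by Lemma~\ref{lem:sep}
\ELSE
\STATE Let $B$ be the block of $\PP_C$ that contains the nominee of $g$
\STATE Give $g$ to an agent $j\in B$ minimizing $z_j-o_j$, and set $z_j\gets z_j+u_j(g)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}]
We show that Algorithm~\ref{alg} has the stated properties.

\paragraph{Each phase satisfies Lemma~\ref{lem:robust}.}
A good in a window is tight for its nominee, and hence for her whole block by Lemma~\ref{lem:plan}(c). It remains to check the targets.

Let $B$ be a block of the phase, and let $i,j\in B$. These agents shared a block whenever $j$ received an ordinary good in this or an earlier phase. Considering the last such good, the greedy rule and~\eqref{eq:offset} give $z_j-z_i\le n\kappa^8\sqrt L+V$ at all times until the phase ends. Let $\zeta_j$ be the increase of $z_j$ from the start of the phase to the end of its $k$-th window. Then
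\[
|\zeta_i-\zeta_j|\le2n\kappa^8\sqrt L+2V .
\]
The members of $B$ together receive exactly the goods nominated to them, and they agree on the $u$-value of each. Thus
\[
\sum_{j\in B}\zeta_j=\sum_{j\in B}\frac{\tau_j(k)+e_j(k)}{r_j}.
\]
By Lemma~\ref{lem:plan}, the value $\tau_j(k)/r_j$ is common to all of $B$, and the average of the $\zeta_j$ is within $\kappa^2\sqrt L$ of it. Since $r_j\le\kappa^2$ and $\sqrt L=\kappa^{29}$,
\[
|r_j\zeta_j-\tau_j(k)|\le\kappa^2\bigl(\kappa^2\sqrt L+2n\kappa^8\sqrt L+2V\bigr)\le\kappa^{11}\sqrt L=\Delta .
\]
So Lemma~\ref{lem:robust} applies. Summing over the phases, the ordinary goods contribute at most $2n\ell VL=\kappa L/2$ to $v_i(A_j^t)-v_i(A_i^t)$, for all $i$, $j$ and $t$. There are at most $\ell R$ other goods. Hence $c_t\le\kappa L/2+\ell VR\le K$ in every round.

\paragraph{Calm rounds.}
Call a batch \emph{calm} if it and the $2L$ batches preceding it are all ordinary and lie after the opening. At most $R+2L+(2L+1)R$ batches are not calm. Including the goods left over at the end, at most $4\ell LR\le\kappa^{124}=K$ rounds lie outside calm batches. Fix a round $t$ in a calm batch $C$, and two agents $i\ne j$.

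If $i$ and $j$ are in different blocks of $\PP_C$, Lemma~\ref{lem:sep}(b) gives
\[
v_i(A_j^t)-v_i(A_i^t)\le\kappa^8\sqrt L-\kappa L+\kappa L/2<0,
\]
so $i$ does not envy $j$.

Suppose that they share a block. Then $u_i$ and $u_j$ coincide on all ordinary goods so far, which proves (ii). It also gives, by~\eqref{eq:offset},
\begin{equation}\label{eq:last}
u_i(A_j^t)-u_i(A_i^t)=w_{ij}+z_j-z_i\le(z_j-o_j)-(z_i-o_i).
\end{equation}
The partition and the offsets are constant throughout $C$ and the $2L$ batches before it. Those $2L$ batches contain a whole window of the current phase, in which $j$ received a good by Lemma~\ref{lem:robust}. So the last good $g$ that $j$ received is ordinary and was allocated under the present offsets. Just before $j$ received it, we had $z_j-o_j\le z_i-o_i$. Since then, $z_j$ has grown by exactly $u_j(g)=u_i(g)$, and $z_i$ has not decreased. The right-hand side of~\eqref{eq:last} is therefore at most $u_i(g)$. Multiplying by $r_i$ gives $v_i(A_j^t\setminus\{g\})\le v_i(A_i^t)$, which proves (i).

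\paragraph{Lookahead and running time.}
To nominate the goods of a batch, it suffices to know the next $2L$ ordinary batches and their partitions. These lie within the next $2L+R$ batches. By Lemma~\ref{lem:sep}(d), a lookahead of $\ell(2L+2R+1)\le K$ goods is enough.

On $m$ goods, the algorithm performs polynomially many trades, rounding steps, and computations of market equilibria, maximum-weight matchings and maximum-weight paths in graphs without positive cycles. Each $y_i(k)$ comes from markets with unit budgets, and each $\lfloor e_i(k)\rfloor$ is a bounded integer. Thus all budgets have bit length polynomial in $\kappa$, and each target is a sum of at most $m$ rationals of such length. The running time is polynomial in $m$ and $\kappa$. \qed
\end{proof}

\section{Consequences for Cumulative Envy}\label{sec:cost}
Theorem~\ref{thm:main} determines the worst-case growth rate of cumulative maximum envy on $(\ell,V)$-sequences up to a factor of $n/(n-1)$. Let $K$ be as in that theorem.

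\begin{corollary}\label{cor:rate}
Let $\mathrm{Worst}(m)$ be the maximum of $\min_S\cost(S,\pi)$ over all $(\ell,V)$-sequences $\pi$ with $n$ agents and $m$ goods. Then
\[
\Bigl(1-\frac1n\Bigr)mV\le\mathrm{Worst}(m)\le mV+K^2 .
\]
The lower bound holds even if the algorithm may choose the order.
\end{corollary}
\begin{proof}
Under Algorithm~\ref{alg}, every EF1 round has $c_t\le V$, and each of the at most $K$ other rounds has $c_t\le K$. For the lower bound, let every good be worth $V$ to every agent. Under identical valuations, every order and allocation has cost at least $1-1/n$ times the total value of the goods~\cite[Lemma~1]{grt}. \qed
\end{proof}

Near-proportional valuations are also the only reason why cumulative envy must keep growing on these sequences.

\begin{corollary}
Consider a finite or infinite $(\ell,V)$-sequence. Suppose that, for all $i\ne j$ and all $\alpha>0$, more than $K$ of the first $t_0$ goods satisfy $v_i(g)\ne\alpha v_j(g)$. Then Algorithm~\ref{alg} has $\sum_tc_t\le t_0V+K^2$, however the sequence continues.
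\end{corollary}
\begin{proof}
The exceptional rounds of Theorem~\ref{thm:main} contribute at most $K^2$. Every other round has $c_t\le V$ by (i), and has $c_t=0$ by (ii) if $t\ge t_0$. \qed
\end{proof}

\section{Conclusion}
For active agents with bounded integer values, the impossibility of temporal EF1 can be confined to a number of rounds that does not depend on the horizon, and bounded lookahead suffices to do so. The cumulative maximum envy is then at most $(1+o(1))mV$ as $m$ grows with $n$, $\ell$ and $V$ fixed.

Several questions remain. The optimal number of unfair rounds lies somewhere between the lower bound of Proposition~\ref{prop:lV} and our much larger polynomial. The exact coefficient in Corollary~\ref{cor:rate} is also open. Proposition~\ref{prop:real} does not cover algorithms with complete information, and we do not know whether they can make almost all rounds EF1 for positive real values of bounded ratio. Finally, our use of Lemma~\ref{lem:stable} is specific to goods, so an extension to chores would need a different argument.

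\appendix
\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app}

\subsection{Proof of Proposition~\ref{prop:lV}}
He et al.~\cite[Theorem~4.2]{he} give a finite sequence for three agents on which every allocation violates EF1 in some round. There are finitely many allocations, and violations are strict inequalities. After a small perturbation and rescaling, we may therefore assume that all values are positive integers. Let $m_0$ be the length of this sequence and $V_0$ its largest value.

We pad the sequence, as in the reductions of~\cite{grt}. Multiply all values by $c:=\lfloor V/V_0\rfloor$. After each original good, insert $s:=\lfloor(c-1)/m_0\rfloor$ goods worth $1$ to everyone. Then insert $\ell-1$ worthless goods after every good. The result is an $(\ell,V)$-sequence.

Fix any allocation and consider only the original goods. After one of them arrives, some agent $i$ values the bundle of some agent $j$, with its best good removed, at least $c$ above her own. The inserted goods have total value less than $c$, so the violation persists when they are counted. It lasts until the next original good arrives or the sequence ends. This takes at least $s\ell=\Omega(\ell V)$ rounds. \qed

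\subsection{Proof of Proposition~\ref{prop:real}}
We use the forced alternation of Amanatidis et al.~\cite[Theorem~3.3]{buffers}, and spread the disagreement over many goods. The first good is worth $1$ to both agents, and the next $k$ goods are worth $2$ to both. The algorithm sees nothing else when it allocates $g_1$. Call the recipient agent 1.

For $t\ge2$, the \emph{expected recipient} of $g_t$ is agent 2 if $t$ is even and agent 1 if $t$ is odd. Put $\eta:=3/k$. Each of the $k$ \emph{middle} goods $g_{k+2},\dots,g_{2k+1}$ is worth $2$ to its expected recipient and $2+\eta$ to the other agent. The last $k$ goods are worth $2$ to both. A middle good is \emph{diverted} if it does not go to its expected recipient.

Let $z_t$ be the number of goods among $g_2,\dots,g_t$ held by agent 2, minus the number held by agent 1. Let $\alpha_t$ be the number of undiverted middle goods of even index so far, minus the number of diverted ones. Define $\beta_t$ likewise for odd indices. Then
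\begin{align*}
v_1(A_2^t)-v_1(A_1^t)&=2z_t-1+\eta\alpha_t,\\
v_2(A_1^t)-v_2(A_2^t)&=1-2z_t+\eta\beta_t .
\end{align*}
In an EF1 round, both quantities are at most $2+\eta$.

Suppose first that at least $k/8$ goods are diverted. While at most $k/8$ have been diverted, we have $\eta\alpha_t,\eta\beta_t\ge-3/8$, so EF1 requires $z_t\in\{0,1\}$. Since $z_t\equiv t-1\pmod2$, a good $g_t$ with $z_{t-1},z_t\in\{0,1\}$ goes to its expected recipient. Thus each of the first $k/8$ diversions forces a violation in its own round or the preceding one. This gives at least $k/16$ violations.

Otherwise, throughout the last $k$ rounds, $\alpha_t$ and $\beta_t$ are constant and
\[
\eta(\alpha_t+\beta_t)\ge\eta\cdot\frac{3k}4=\frac94>2+2\eta .
\]
Take two consecutive rounds among these. Add the first displayed quantity in the round with the larger $z_t$ to the second quantity in the other round. The sum is $2+\eta(\alpha_t+\beta_t)>2(2+\eta)$, so one of the two rounds violates EF1. This gives at least $k/2$ violations. \qed

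\end{document}
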